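\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{\Sigma}}
\newcommand{\La}{L^{\boldsymbol{a}}}
\newcommand{\WEMM}{\texttt{WEMM}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Sub-Logarithmic Regret Bound\\ for the Weighted Last-Step Min-Max Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of an online regression algorithm is usually bounded by a logarithm of the number of rounds. Moroshko and Crammer~\cite{MC} showed that for their weighted last-step min-max algorithm the number of rounds can be replaced by the cumulative loss of the competitor. Their proof passes to a subsequence of the examples and then searches for the worst inputs by eigenvalue perturbation. We prove the same theorem, with the same assumptions and constants, from one telescoping sum: the log-determinant of the algorithm's own covariance matrix, shifted by a multiple of the identity. With no shift, the sum gives their logarithmic bound. One further step removes the factor $b/(b-1)$, where $b>1$ is the regularization parameter, from the logarithmic term.
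\end{abstract}

\section{Introduction}

In online regression a learner predicts real labels from input vectors, one example at a time. Its total squared error is compared with that of a fixed linear function, and the gap is called the regret. For bounded inputs and labels in dimension $d$, the algorithms of Vovk~\cite{Vovk} and Forster~\cite{Forster} have regret of order $d\ln T$ after $T$ rounds.

Moroshko and Crammer~\cite{MC} put weights on the examples in Forster's last-step min-max problem and obtained an algorithm, \WEMM, that needs no bound on the labels. Their main theorem bounds its regret against a vector $\vu$ by
\[
b\|\vu\|^2+\frac{b}{b-1}\,Sd\left[1+\ln\left(1+\frac{L_T(\vu)}{Sd}\right)\right],
\]
where $L_T(\vu)$ is the cumulative loss of $\vu$ and $S$ is its largest loss in a single round. As in an earlier bound of Orabona et al.~\cite{OCG}, the horizon enters only through the losses of the competitor.

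We give a short proof of this theorem. The task is to bound a sum $\sum_t\ell_t(\vu)q_t$, where $\ell_t(\vu)$ is the loss of $\vu$ in round $t$, $q_t=\vx_t^\top\mS_{t-1}\vx_t$, and $\mS_t$ is the covariance matrix kept by the algorithm. The usual log-determinant argument charges $q_t$ to the decrease of $\ln|\mS_t|$, which can go on forever. We use $\ln|\mS_t+\theta\mI|$ instead. This quantity never falls below $d\ln\theta$, and its decrease still pays for the part of $q_t$ above $\theta$. The remaining part costs at most $\theta L_T(\vu)$ in total, and choosing $\theta$ ends the proof.

The new argument consists of Lemma~\ref{lem:shift} and the few lines after it. To keep the paper self-contained, we also derive the algorithm and its loss identity.

\section{Problem Setting}

In round $t=1,\dots,T$ the learner sees $\vx_t\in\reals^d$, predicts $\hat y_t$, and is then shown an arbitrary label $y_t\in\reals$. For a competitor $\vu\in\reals^d$ and positive weights $a_1,\dots,a_T$ we write
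\[
\ell_t(\vu)=(y_t-\vu^\top\vx_t)^2,\qquad
L_T(\vu)=\sum_{t=1}^T\ell_t(\vu),\qquad
\La_T(\vu)=\sum_{t=1}^Ta_t\ell_t(\vu).
\]
The learner's loss is $L_T(\mathrm{alg})=\sum_t(y_t-\hat y_t)^2$, and its regret is $R_T(\vu)=L_T(\mathrm{alg})-L_T(\vu)$. Throughout we make the two assumptions of the main theorem of~\cite{MC}:
\[
\|\vx_t\|\le1\ \text{ for all } t,\qquad b>1.
\]

We denote the determinant of $\mM$ by $|\mM|$. The only results we quote are the rank-one formulas: for a positive definite $\mM$, a vector $\vv$ and $a>0$,
\begin{equation}\label{eq:rankone}
|\mM-\vv\vv^\top|=|\mM|\,(1-\vv^\top\mM^{-1}\vv),\qquad
(\mM+a\vv\vv^\top)^{-1}=\mM^{-1}-\frac{a\,\mM^{-1}\vv\vv^\top\mM^{-1}}{1+a\,\vv^\top\mM^{-1}\vv}.
\end{equation}

\section{The Weighted Last-Step Min-Max Algorithm}

For positive weights, define
\[
\mA_t=b\mI+\sum_{s=1}^ta_s\vx_s\vx_s^\top,\qquad
\mS_t=\mA_t^{-1},\qquad
\vw_t=\mS_t\sum_{s=1}^ta_sy_s\vx_s,\qquad
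q_t=\vx_t^\top\mS_{t-1}\vx_t.
\]
Let $m_t$ be the minimum of $F_t(\vu)=b\|\vu\|^2+\La_t(\vu)$, so that $m_0=0$. The last-step min-max prediction is the value of $\hat y_T$ that minimizes $\sup_{y_T}\bigl[L_T(\mathrm{alg})-m_T\bigr]$. It can be read off from the next lemma, which is a weighted form of a known identity for ridge regression~\cite{AW,ZK}.

\begin{lemma}\label{lem:step}
For all $t\ge1$,
\[
m_t-m_{t-1}=\kappa_t\,(y_t-\vx_t^\top\vw_{t-1})^2,\qquad\text{where }\ \kappa_t=\frac{a_t}{1+a_tq_t}.
\]
\end{lemma}

\begin{proof}
The quadratic $F_{t-1}$ has Hessian $2\mA_{t-1}$, and its gradient vanishes at $\vw_{t-1}$. So with $e=y_t-\vx_t^\top\vw_{t-1}$,
\[
F_t(\vw_{t-1}+\vv)=m_{t-1}+\vv^\top\mA_{t-1}\vv+a_t(e-\vx_t^\top\vv)^2.
\]
At $\vv=\kappa_te\,\mS_{t-1}\vx_t$ we have $e-\vx_t^\top\vv=\kappa_te/a_t$, and hence the gradient $2\mA_{t-1}\vv-2a_t(e-\vx_t^\top\vv)\vx_t$ is zero. The value there is $m_{t-1}+\kappa_t^2e^2(q_t+1/a_t)=m_{t-1}+\kappa_te^2$.
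\end{proof}

Put $p=\vx_T^\top\vw_{T-1}$. By the lemma, the min-max objective is a constant plus $(y_T-\hat y_T)^2-\kappa_T(y_T-p)^2$. Suppose that $\kappa_T\ge1$. For $\hat y_T=p$ this expression is never positive, while for any other $\hat y_T$ it is positive at $y_T=p$. Thus $p$ is the min-max prediction, as found in~\cite[Theorem~2]{MC}.

\subsection{Choice of weights and recursive form}

\WEMM{} chooses the weights for which $\kappa_t=1$. That is, it uses
\begin{equation}\label{eq:wemm}
\hat y_t=\vx_t^\top\vw_{t-1},\qquad a_t=\frac{1}{1-q_t}.
\end{equation}
These weights are well defined and positive by induction, since $\mA_{t-1}\succeq b\mI$ gives $0\le q_t\le1/b<1$. We fix them from now on. They satisfy
\begin{equation}\label{eq:weights}
a_t-1=a_tq_t,\qquad 1\le a_t\le\frac{b}{b-1}.
\end{equation}
Since $\kappa_t=1$, the inverse formula in~\eqref{eq:rankone} gives the covariance update
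\begin{equation}\label{eq:update}
\mS_0=b^{-1}\mI,\qquad \mS_t=\mS_{t-1}-(\mS_{t-1}\vx_t)(\mS_{t-1}\vx_t)^\top.
\end{equation}

\section{Analysis}

As in~\cite{MC}, the loss of the algorithm is first expressed through the weighted loss of the competitor, and the weights are then removed.

\begin{theorem}[{\cite[Theorem~4]{MC}}]\label{thm:identity}
The algorithm~\eqref{eq:wemm} satisfies
\[
L_T(\WEMM)=\min_{\vu\in\reals^d}\left(b\|\vu\|^2+\La_T(\vu)\right).
\]
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:step} over $t$, with $\kappa_t=1$.
\end{proof}

It follows that $R_T(\vu)\le b\|\vu\|^2+\La_T(\vu)-L_T(\vu)$ for every $\vu$. The regret bound in the introduction therefore follows from the next statement, which is the main theorem. Write
\[
S=\max_{1\le t\le T}\ell_t(\vu).
\]
If $S=0$, then $\La_T(\vu)=L_T(\vu)=0$ and there is nothing to bound, so we take $S>0$.

\begin{theorem}[{\cite[Theorem~6]{MC}}]\label{thm:main}
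Let $b>1$, let $\|\vx_t\|\le1$ for all $t$, and let the weights be given by~\eqref{eq:wemm}. For every $\vu\in\reals^d$,
\[
\La_T(\vu)\le L_T(\vu)+\frac{b}{b-1}\,Sd\left[1+\ln\left(1+\frac{L_T(\vu)}{Sd}\right)\right].
\]
\end{theorem}

The proof rests on one lemma, which involves neither the labels nor the competitor.

\begin{lemma}\label{lem:shift}
For every $\theta\ge0$,
\[
\sum_{t=1}^T\max\{q_t-\theta,0\}\le\ln\frac{|\mS_0+\theta\mI|}{|\mS_T+\theta\mI|}.
\]
\end{lemma}

\begin{proof}
The matrices $\mM_t=\mS_t+\theta\mI$ are positive definite. By~\eqref{eq:update} and~\eqref{eq:rankone},
\[
\frac{|\mM_t|}{|\mM_{t-1}|}=1-r_t,\qquad\text{where }\ r_t=\vx_t^\top\mS_{t-1}\mM_{t-1}^{-1}\mS_{t-1}\vx_t\ge0.
\]
Substituting $\mS_{t-1}=\mM_{t-1}-\theta\mI$ gives
\[
\mS_{t-1}\mM_{t-1}^{-1}\mS_{t-1}=\mS_{t-1}-\theta\mI+\theta^2\mM_{t-1}^{-1},
\]
so $r_t\ge q_t-\theta\|\vx_t\|^2\ge q_t-\theta$. Hence
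\[
\max\{q_t-\theta,0\}\le r_t\le-\ln(1-r_t)=\ln|\mM_{t-1}|-\ln|\mM_t|,
\]
and the sum over $t$ telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=Sd/L_T(\vu)$. Since $0\le\ell_t(\vu)\le S$,
\[
\ell_t(\vu)\,q_t\le\theta\,\ell_t(\vu)+S\max\{q_t-\theta,0\}.
\]
Sum over $t$ and apply Lemma~\ref{lem:shift}. Since $|\mS_0+\theta\mI|=(\theta+1/b)^d$ and $|\mS_T+\theta\mI|\ge\theta^d$, we get
\begin{equation}\label{eq:key}
\sum_{t=1}^T\ell_t(\vu)\,q_t
\le\theta L_T(\vu)+Sd\ln\left(1+\frac{1}{b\theta}\right)
=Sd\left[1+\ln\left(1+\frac{L_T(\vu)}{bSd}\right)\right].
\end{equation}
By~\eqref{eq:weights},
\begin{equation}\label{eq:reduce}
\La_T(\vu)-L_T(\vu)=\sum_{t=1}^Ta_t\,\ell_t(\vu)\,q_t\le\frac{b}{b-1}\sum_{t=1}^T\ell_t(\vu)\,q_t.
\end{equation}
Combining the two inequalities, and using $b>1$ inside the logarithm, proves the theorem.
\end{proof}

\begin{remark}
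For $\theta=0$, Lemma~\ref{lem:shift} says that $\sum_tq_t\le\ln|\mA_T/b|$. With~\eqref{eq:reduce} this gives $\La_T(\vu)\le L_T(\vu)+\frac{b}{b-1}S\ln|\mA_T/b|$, which is the logarithmic bound~\cite[Theorem~5]{MC}. Also, the proof uses nothing about the losses except that they lie in $[0,S]$. It therefore covers the losses $\ell_t(\vu_t)$ of a changing competitor, as needed for the non-stationary bound at the end of~\cite[Section~5]{MC}.
\end{remark}

The factor $b/(b-1)$ enters only in~\eqref{eq:reduce}, where every weight is replaced by its largest possible value. A little more care in that step takes the factor off the logarithm.

\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\[
\La_T(\vu)\le L_T(\vu)+Sd\left[\frac{b}{b-1}+\ln\left(1+\frac{L_T(\vu)}{bSd}\right)\right].
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:weights}, $a_t-1=q_t+a_tq_t^2$. The Cauchy--Schwarz inequality and~\eqref{eq:update} give
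\[
q_t^2\le\|\mS_{t-1}\vx_t\|^2=\Tr\mS_{t-1}-\Tr\mS_t.
\]
Thus $\sum_tq_t^2\le d/b$, and so $\sum_t\ell_t(\vu)\,a_tq_t^2\le Sd/(b-1)$. Add this to~\eqref{eq:key}.
\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ll}\hline
Source & Bound on $R_T(\vu)$\\\hline
Vovk~\cite{Vovk}, Forster~\cite{Forster} & $b\|\vu\|^2+dY^2\ln\bigl(1+\frac{T}{db}\bigr)$\\
Orabona et al.~\cite{OCG} & $2\|\vu\|^2+d(U+Y)^2\ln\bigl(1+\frac{2\|\vu\|^2+L_T(\vu)}{d(U+Y)^2}\bigr)$\\
Moroshko and Crammer~\cite{MC}; Theorem~\ref{thm:main} & $b\|\vu\|^2+\frac{b}{b-1}Sd\bigl[1+\ln\bigl(1+\frac{L_T(\vu)}{Sd}\bigr)\bigr]$\\
Corollary~\ref{cor:sharp} & $b\|\vu\|^2+Sd\bigl[\frac{b}{b-1}+\ln\bigl(1+\frac{L_T(\vu)}{bSd}\bigr)\bigr]$\\\hline
\end{tabular}
\caption{Regret bounds for inputs in the unit ball. The first two rows are as quoted in~\cite{MC}. Both assume $|y_t|\le Y$, and the second also assumes $\|\vu\|\le U$.}
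\label{tab:bounds}
\end{table}

Table~\ref{tab:bounds} lists the resulting regret bounds.\footnote{Table~2 of~\cite{MC} prints the third row without the additive $1$ that appears in their theorem. We follow the theorem, as the $1$ cannot be dropped in general. For $d=T=1$, $x_1=y_1=1$ and $u=1/b$, we have $R_1(u)-bu^2=(b-1)/b^2$. This exceeds $\frac{b}{b-1}S\ln2=\frac{b-1}{b}\ln2$ when $b<1/\ln2$.}
We end the section by comparing the two proofs of Theorem~\ref{thm:main}. The proof in~\cite{MC} has four stages.
\begin{enumerate}
\item A dual-norm inequality moves all the loss to the $\lceil L_T(\vu)/S\rceil$ rounds of largest weight.
\item The algorithm is run again on those rounds alone, and the weights of the two runs are compared.
\item An induction reduces to inputs that are eigenvectors. It uses a perturbation theorem for eigenvalues and a convex maximization over a simplex.
\item The multiplicities of the eigenvectors are balanced, and harmonic sums are estimated.
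\end{enumerate}
In our proof the first stage becomes a scalar inequality, and Lemma~\ref{lem:shift} replaces the other three. There is only one run of the algorithm, and no extremal input sequence has to be found.

Avoiding the second run also avoids a difficulty. It is asserted in~\cite{MC} that none of the retained weights decreases in that run, but this termwise comparison can fail. Take $d=1$, $b=10/9$ and inputs $0.1,\,1,\,1$. Then $(q_1,q_2,q_3)=(0.009,\ 0.8919,\ 0.0964\ldots)$, so the last two rounds have the largest weights. A run on these two rounds alone gives the values $0.9$ and $0.09$, so the last weight goes down. The proof above shows that the theorem itself is unaffected.

\section{Related Work}

The algorithm and the statements of Theorems~\ref{thm:identity} and~\ref{thm:main} are due to Moroshko and Crammer~\cite{MC}, who built on Forster~\cite{Forster}. We know of no other published proof of Theorem~\ref{thm:main}. Regret logarithmic in the loss of the competitor was obtained earlier by Orabona et al.~\cite{OCG}, for smooth exp-concave losses. The unweighted form of the identity behind Lemma~\ref{lem:step} is implicit in Azoury and Warmuth~\cite{AW}, and explicit in Zhdanov and Vovk~\cite{ZV} and in Zhdanov and Kalnishkan~\cite{ZK}. We claim no novelty for it.

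Telescoping log-determinants is the standard way to analyze second-order algorithms~\cite{AW,Forster,Vovk}. The resulting bound is often called the elliptical potential lemma~\cite[Section~11.7]{CBL}, and the case $\theta=0$ of Lemma~\ref{lem:shift} is this argument. The closest earlier use of a shift that we know is by Hamidi and Bayati~\cite{HB}. They bound sums of posterior variances with the potential $\ln|\mI+s\mS|$, which equals ours up to an additive constant when $s=1/\theta$. In their induction $s$ counts the remaining rounds, and the bound depends on $T$. We hold the shift fixed, use it as a threshold, and tune it to the loss of the competitor.

Horizon-free bounds on the \emph{number} of rounds in which $q_t$ exceeds a threshold are known for unweighted updates as elliptical potential count lemmas. See Lattimore and Szepesv\'ari~\cite[Exercise~19.3]{LS}, Kim et al.~\cite{KYJ} and Gales et al.~\cite{GSJ}. The usual proof builds a second matrix from the selected rounds, bounds its determinant through its trace, and solves an implicit inequality. Lemma~\ref{lem:shift} bounds the total excess over the threshold and needs none of these steps.

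Splitting each term at a threshold, as in the proof of Theorem~\ref{thm:main}, is a familiar way to handle the sum of the $k$ largest of a set of numbers~\cite{OT}. Adding a telescoping trace to a log-determinant, to absorb the cost of weak regularization as in Corollary~\ref{cor:sharp}, appears in the work of Zhu et al.~\cite{ZDV} on linear bandits.

\section{Summary and Conclusions}

The sub-logarithmic regret bound for \WEMM{} follows from telescoping $\ln|\mS_t+\theta\mI|$ along the run of the algorithm. The shift is used only in the analysis, so it may depend on the competitor. The choice $\theta=0$ gives the logarithmic bound of Moroshko and Crammer, and the choice $\theta=Sd/L_T(\vu)$ gives their sub-logarithmic bound for every $b>1$. Telescoping the trace as well lowers the coefficient of the logarithm from $\frac{b}{b-1}Sd$ to $Sd$.

\begin{thebibliography}{99}

\bibitem{AW}
K.~S. Azoury and M.~K. Warmuth.
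\newblock Relative loss bounds for on-line density estimation with the exponential family of distributions.
\newblock {\em Machine Learning}, 43(3):211--246, 2001.

\bibitem{CBL}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{Forster}
J.~Forster.
\newblock On relative loss bounds in generalized linear regression.
\newblock In {\em FCT}, 1999.

\bibitem{GSJ}
S.~Gales, S.~Sethuraman, and K.-S. Jun.
\newblock Norm-agnostic linear bandits.
\newblock arXiv:2205.01257, 2022.

\bibitem{HB}
N.~Hamidi and M.~Bayati.
\newblock The elliptical potential lemma for general distributions with an application to linear Thompson sampling.
\newblock arXiv:2102.07987, 2021.

\bibitem{KYJ}
Y.~Kim, I.~Yang, and K.-S. Jun.
\newblock Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs.
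\newblock arXiv:2111.03289, 2021.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari.
\newblock {\em Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

\bibitem{MC}
E.~Moroshko and K.~Crammer.
\newblock Weighted last-step min-max algorithm with improved sub-logarithmic regret.
\newblock arXiv:1301.6058, 2013. Short version in {\em ALT}, pages 245--259, 2012. We follow the numbering of the arXiv version.

\bibitem{OT}
W.~Ogryczak and A.~Tamir.
\newblock Minimizing the sum of the $k$ largest functions in linear time.
\newblock {\em Information Processing Letters}, 85(3):117--122, 2003.

\bibitem{OCG}
F.~Orabona, N.~Cesa-Bianchi, and C.~Gentile.
\newblock Beyond logarithmic bounds in online learning.
\newblock In {\em AISTATS}, pages 823--831, 2012.

\bibitem{Vovk}
V.~Vovk.
\newblock Competitive on-line statistics.
\newblock {\em International Statistical Review}, 69, 2001.

\bibitem{ZK}
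F.~Zhdanov and Y.~Kalnishkan.
\newblock An identity for kernel ridge regression.
\newblock arXiv:1112.1390, 2011.

\bibitem{ZV}
F.~Zhdanov and V.~Vovk.
\newblock Competing with Gaussian linear experts.
\newblock arXiv:0910.4683, 2009.

\bibitem{ZDV}
Y.~Zhu, J.~C. Duchi, and B.~Van Roy.
\newblock Prior diffusiveness and regret in the linear-Gaussian bandit.
\newblock arXiv:2601.02022, 2026.

\end{thebibliography}

\end{document}
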